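# Sampling the Quartic Formulation of Convex Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the variables turns a standard quadratic optimization problem (StQP) in $n$ variables into the minimization of a quartic form $f$ over the unit sphere. Bomze and Palagi showed that this creates spurious KKT points but no spurious second-order points. We determine how far the equivalence extends to sampling from the Gibbs density proportional to $\exp(-\beta f)$, on which annealing methods rest. We treat convex StQPs, for which the corresponding task on the simplex takes polynomial time at every $\beta$. On the sphere, the answer depends on the largest amount $\Gamma$ by which a spurious KKT point violates the KKT conditions of the StQP. Sampling takes polynomial time if $2\beta\Gamma\le n+O(\sqrt n\ln n)$. Unless NP = RP, no polynomial-time sampler covers all strictly convex instances with $2\beta\Gamma\le n+n^{1/2+\varepsilon}$, for any fixed $\varepsilon>0$. Under the randomized gap exponential time hypothesis, the order $\sqrt n\ln n$ is exact. From $n+n^{1/2+\varepsilon}$ onwards we also determine, up to a constant factor and assuming P ≠ NP, the least worst-case error with which the logarithm of the normalizing constant can be computed in polynomial time. The optimal value of the logarithmic barrier problem attains it.

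**Key words:** Gibbs distribution, hardness of approximation, logarithmic barrier, spurious KKT points, standard quadratic optimization

## 1. Introduction and Preliminaries

### 1.1. CONVEX StQPs AND THEIR QUARTIC FORMULATION

A standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form over all probability vectors:

$$\min\{\varphi(y)=\tfrac12y^\top Ay:\ y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n:\ e^\top y=1,\ y\ge0\}.\tag{1}$$

Here $n\ge2$, the matrix $A=[a_{ij}]$ is symmetric, and $e$ is the sum of the unit vectors $e_1,\dots,e_n$. We call $A$ *convex* if $z^\top Az\ge0$ for all $z\perp e$, and *strictly convex* if the inequality is strict for $z\neq0$. A point $y\in\Delta$ is a KKT point of (1) if and only if

$$(Ay)_i\ge y^\top Ay\quad\text{for all } i.\tag{2}$$

Bomze and Palagi [4] substitute $y=T(x)$, where $T(x)_i=x_i^2$, and obtain the quartic problem

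$$\min\{f(x)=\varphi(T(x)):\ \|x\|=1\}.\tag{3}$$

Its KKT conditions are $x_i[(Ay)_i-y^\top Ay]=0$ for all $i$. They hold at every $e_j$, whether or not (2) does. A KKT point of (3) whose image violates (2) is called *spurious*. With $X=\operatorname{diag}\{x\}$, the second-order necessary condition for (3) is

$$d^\top H(x)d\ge0\ \text{ for all } d\perp x,\qquad H(x)=4XAX+2\operatorname{diag}\{Ay\}-2(y^\top Ay)I.\tag{4}$$

By [4, Theorem 7], no spurious KKT point satisfies (4). So for strictly convex $A$, the only KKT points of (3) that satisfy (4) are its global minimizers, and these differ only in their signs. The correspondence has since been established for general objectives and for other parametrizations [5, 14, 16]. See [13] for other forms without spurious local minimizers on the sphere.

### 1.2. FROM STATIONARY POINTS TO GIBBS DISTRIBUTIONS

In [4], problem (3) is solved by a local method started at random points of the sphere, and the addition of a global procedure is left open. The classical stochastic procedures draw points from level sets or from Gibbs distributions. We ask whether the passage from (1) to (3) is as harmless for them as it is for second-order methods.

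Let $\nu$ be the uniform probability measure on the sphere. For $\beta>0$ put

$$Z=\int\exp(-\beta f)\,d\nu,\qquad dG=Z^{-1}\exp(-\beta f)\,d\nu .$$

If $A$ is convex, the function $\exp(-\beta\varphi)$ on $\Delta$ is log-concave, so it can be sampled and integrated in randomized polynomial time [17]. The image of $G$ under $T$ differs from this density by the factor $\prod_i y_i^{-1/2}$. We show that the computational effect of this factor is governed by

$$\Gamma=\max_{i,j}\,(a_{jj}-a_{ij}),$$

which is the largest violation of (2) at a KKT point of (3) (Lemma 1). For any number $b\ge\max\{n,2\beta\Gamma\}$ we write

$$t=\frac{b-n}{\sqrt b},\qquad E=n\ln\Big(1+\frac tn\Big).\tag{5}$$

Note that $(\ln2)\min\{t,n\}\le E\le t$. Our results for convex $A$ are the following.

- One can sample from $G$ in time $\exp(O(E))$ times a polynomial, and compute $\ln Z$ within $O(E+\ln n)$ in polynomial time (Corollary 4).
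- If $b=b(n)$ is polynomial-time computable and $t\ge n^\varepsilon$, it is NP-hard to compute $\ln Z$ within a small constant multiple of $E$. There is then no polynomial-time sampler unless NP = RP. Under the randomized gap exponential time hypothesis, there is none as soon as $t/\ln n\to\infty$ (Theorem 7).
- Without any complexity assumption, if $t$ and $n$ are large, the Langevin diffusion can have spectral gap $O(n)\exp(-\Omega(E))$, even when signs are disregarded (Example 1).

The lower bounds are worst-case statements about sampling and integration. The instances used are strictly convex, so minimizing them is easy.

Talwar [20] constructed functions that are easy to minimize and NP-hard to sample, including families with a sharp transition in the temperature. Those functions are designed for the separation. Here it arises from a convex quadratic program through the substitution in (3) alone. Sontag and Roy [19] studied a log-concave likelihood times a Dirichlet factor $\prod_i y_i^{a-1}$ in topic models. They observed that sampling is tractable for $a\ge1$ and proved it hard for extremely small $a$, whereas (3) has $a=1/2$. In the positive direction, Li and Erdogdu [15] use the absence of spurious second-order points on products of spheres to prove fast mixing, under nondegeneracy assumptions and for sufficiently large $\beta$.

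By a *sampler* we mean a randomized algorithm which, for rational $(A,\beta)$, returns a rational vector $\tilde x$ that can be coupled with $x\sim G$ so that $\|\tilde x-x\|\le n^{-3}$ with probability at least $1/2$. The lower bounds hold for this weak notion, while our algorithm reaches any accuracy. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We have not optimized them.

## 2. Spurious KKT Points and the Logarithmic Barrier

### 2.1. THE LARGEST KKT VIOLATION

LEMMA 1. *Let $A$ be convex. Then for all $y,z\in\Delta$,*

$$y^\top A(y-z)\le\Gamma\qquad\text{and}\qquad(y-z)^\top A(y-z)\le2\Gamma.\tag{6}$$

*The largest violation of (2) over $\Delta$ is $\Gamma$, and the least value of $d^\top H(x)d$ over unit vectors $d\perp x$ is $-2\Gamma$. Both are attained at a KKT point of (3).*

*Proof.* The function $y^\top A(y-z)$ is convex in $y\in\Delta$ and affine in $z$. Hence it is maximal at some pair $y=e_j$, $z=e_i$, where it equals $a_{jj}-a_{ij}$. This gives the first inequality. Exchanging $y$ and $z$ and adding gives the second.

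If $d\perp x$, then $Xd\perp e$. So (4) yields $d^\top H(x)d\ge2\sum_id_i^2[(Ay)_i-y^\top Ay]\ge-2\Gamma$.

Finally, $(a_{jj}-a_{ij})+(a_{ii}-a_{ij})\ge0$ by convexity, so $\Gamma=a_{jj}-a_{ij}$ for some $i\ne j$. Both extremes are then attained at $x=e_j$, the second with $d=e_i$. □

### 2.2. A BARRIER ESTIMATE

If $\varphi$ is affine on $\Delta$, then $G$ is a Bingham distribution, for which a polynomial-time sampler is known [9]. Kent, Ganeiber and Mardia [12] sample that distribution by rejection from a normalized Gaussian vector. We use their type of envelope for every convex $A$, and take its covariance from the central path of (1). The work lies in bounding the acceptance probability.

Throughout this section $A$ is convex and $b\ge\max\{n,2\beta\Gamma\}$. Let $\bar y$ be the unique minimizer of

$$\Psi(y)=\beta\varphi(y)-\tfrac12\sum_i\ln(ny_i)$$

over the relative interior of $\Delta$. Eliminating the multiplier from the optimality conditions gives

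$$1/\bar y_i=n+2\beta[(A\bar y)_i-\bar y^\top A\bar y].\tag{7}$$

Put $\eta(y)=\frac1n\sum_iy_i/\bar y_i$. By (7),

$$n\,\eta(y)=n+2\beta\,\bar y^\top A(y-\bar y)\quad\text{for all } y\in\Delta.\tag{8}$$

Let $\xi$ have independent centred Gaussian components with variances $\bar y_i$. Integration in polar coordinates shows that $\xi/\|\xi\|$ has the density

$$p(x)=\eta(T(x))^{-n/2}\prod_i(n\bar y_i)^{-1/2}$$

with respect to $\nu$. Expanding $\varphi$ at $\bar y$ and using (8), we obtain

$$\exp(-\beta f(x))=\exp(-\Psi(\bar y))\;p(x)\;\exp(-R(T(x))),\tag{9}$$

where

$$R(y)=\frac n2\big[\eta(y)-1-\ln\eta(y)\big]+\frac\beta2(y-\bar y)^\top A(y-\bar y)\ \ge0.$$

So if we draw $x$ from $p$ and accept it with probability $\exp(-R(T(x)))$, the accepted point has exactly the law $G$. The acceptance probability is

$$\alpha=Z\exp(\Psi(\bar y))\le1.\tag{10}$$

The next lemma shows that $\bar y$ has few large components. This is where the threshold $b=n$ appears.

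LEMMA 2. *Put $r_i=\sqrt b\,\bar y_i$, and order the indices so that $r_1\ge\dots\ge r_n$. Then $r_j\le t/j+1/\sqrt j$ for all $j$, and*

$$\sum_j\ln(1+r_j^2)\le10E+2\ln(n+2).\tag{11}$$

*Proof.* Let $s=\bar y_1+\dots+\bar y_j$. For $j<n$, write $\bar y=sz+(1-s)z'$, where $z,z'\in\Delta$ are supported on the first $j$ and the last $n-j$ indices, respectively. Then $\bar y-z=(1-s)(z'-z)$ and $\bar y=z'-s(z'-z)$. Convexity and (6) give

$$\bar y^\top A(\bar y-z)=(1-s)\big[z'^\top A(z'-z)-s(z'-z)^\top A(z'-z)\big]\le(1-s)\Gamma.$$

Since $n\eta(z)=j/s$, equation (8) implies $j/s\ge n-b(1-s)$. This also holds for $j=n$, where $s=1$. The inequality can be rewritten as

$$\sqrt b\,s\,(\sqrt b\,s-t)\le j.$$

Hence $jr_j\le\sqrt b\,s\le t+\sqrt j$, which is the first claim.

It follows that $1+r_j^2\le(1+2t^2/j^2)(1+2/j)$. The product of the factors $1+2/j$ is $(n+1)(n+2)/2$. For $t>0$, the other factors contribute at most

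$$\int_0^n\ln\Big(1+\frac{2t^2}{v^2}\Big)dv=n\ln\Big(1+\frac{2t^2}{n^2}\Big)+2\sqrt2\,t\arctan\frac n{\sqrt2\,t}\le3E+\sqrt2\,\pi\min\{t,n\}\le10E$$

to the sum in (11). □

THEOREM 3. *Let $A$ be convex and $b\ge\max\{n,2\beta\Gamma\}$. Then*

$$0\le-\Psi(\bar y)-\ln Z=\ln(1/\alpha)\le C(E+\ln n).$$

*Proof.* By (10), only the last inequality needs proof. Let $\zeta_1,\dots,\zeta_n$ be independent $\chi^2_1$ variables, and put

$$V=\frac1n\sum_i\zeta_i,\qquad W=\sum_i\bar y_i\zeta_i,\qquad Y_i=\frac{\bar y_i\zeta_i}W,\qquad d=\sum_i\bar y_i(\zeta_i-1)(e_i-\bar y).$$

Then $\alpha=\mathbb E\exp(-R(Y))$, $\eta(Y)=V/W$ and $Y-\bar y=d/W$. From $\ln\eta\ge1-1/\eta$ we get

$$R(Y)\le\frac{n(V-W)^2}{2VW}+\frac{\beta\,d^\top Ad}{2W^2}.\tag{12}$$

We now reduce the fluctuations of the large components. Let $\mathcal I=\{i:r_i\ge1\}$ if $n\ge1024$, and let $\mathcal I$ contain all indices otherwise. For $i\in\mathcal I$, replace the law of $\zeta_i$ by the uniform law on the interval with centre $1$ and length $1/(1+r_i)$. Denote the new expectation by $\mathbb E'$. The $\chi_1^2$ density exceeds $1/7$ on $[1/2,3/2]$, so

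$$\alpha\ge\mathbb E'\exp(-R(Y))\prod_{i\in\mathcal I}\frac1{7(1+r_i)}.\tag{13}$$

Under the new law the $\zeta_i$ are still independent with mean $1$. They satisfy $\operatorname{Var}\zeta_i\le2$ and $r_i^2\operatorname{Var}\zeta_i\le2\min\{1,r_i^2\}$. Put $D=\sum_i\min\{1,r_i^2\}$. Using (6) and $2\beta\Gamma\le b$ for the third estimate, we find

$$\mathbb E'\,n(V-1)^2\le2,\qquad\mathbb E'\,b(W-1)^2\le2D,\qquad\mathbb E'\,\beta\,d^\top Ad\le2D.$$

All three random variables are nonnegative, the last because $d\perp e$. By Markov's inequality, with probability at least $1/4$ we have simultaneously

$$n(V-1)^2\le8,\qquad b(W-1)^2\le8D,\qquad\beta\,d^\top Ad\le8D.$$

On this event $V,W\ge1/2$. For $n<1024$ this holds because every $\zeta_i\ge1/2$. For $n\ge1024$ it follows from $D\le\sum_ir_i=\sqrt b$ and $b\ge n$. Hence (12) gives, on this event,

$$R(Y)\le4n(V-1)^2+4n(W-1)^2+2\beta\,d^\top Ad\le32+48D.$$

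Together with (13), this shows

$$\ln(1/\alpha)\le\ln4+32+48D+\sum_{i\in\mathcal I}\ln(7(1+r_i))\le C\Big(1+\sum_i\ln(1+r_i^2)\Big).$$

In the last step we used that $\mathcal I$ contains fewer than $1024$ indices with $r_i<1$. Now apply (11). □

### 2.3. ALGORITHMIC ASPECTS

COROLLARY 4. *Let $A$ be convex, let $(A,\beta)$ be rational of encoding length $L$, let $b\ge\max\{n,2\beta\Gamma\}$, and let $0<\varepsilon<1$.*

*(a) One can compute $\ln Z$ within $C(E+\ln n)$ in deterministic time $\operatorname{poly}(L)$.*

*(b) In randomized time $\operatorname{poly}(L,\ln(1/\varepsilon))\exp(CE)$ one can generate a vector $\tilde x$ that can be coupled with $x\sim G$ so that $\|\tilde x-x\|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(c) In randomized time $\operatorname{poly}(L,1/\varepsilon)\exp(CE)$ one can compute $\ln Z$ within $\varepsilon$ with probability at least $3/4$.*

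*In particular, the times in (b) and (c) are polynomial if $2\beta\Gamma\le n+O(\sqrt n\ln n)$.*

*Proof.* The function $\Psi$ is strongly convex on $\Delta$ with modulus $1/2$, and (7) gives $1/\bar y_i\le n+4\beta\max_{j,l}|a_{jl}|$. So the ellipsoid method [10] finds, in polynomial time, rational $\tilde y$ and $\tilde\Psi$ with $|\ln(\tilde y_i/\bar y_i)|\le1/n$ for all $i$ and $|\tilde\Psi-\Psi(\bar y)|\le1$. Theorem 3 now proves (a).

The density $\tilde p$ built from $\tilde y$ satisfies $|\ln(\tilde p/p)|\le1$. Draw $x$ from $\tilde p$ and accept it with probability $\exp(\tilde\Psi-2-\beta f(x))/\tilde p(x)$, which is at most $1$ by (9). Accepted points have the law $G$. The acceptance probability is

$$\tilde\alpha=Z\exp(\tilde\Psi-2)\ge\alpha\exp(-3).$$

Thus $O(\tilde\alpha^{-1}\ln(2/\varepsilon))$ trials suffice for (b). For (c), the acceptance frequency in $O(\tilde\alpha^{-1}\varepsilon^{-2})$ trials estimates $\tilde\alpha$, and hence $Z$, to the required accuracy. The acceptance function has Lipschitz constant $2^{\operatorname{poly}(L)}$ on the sphere, so polynomially many digits per trial are enough.

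The last assertion follows from $E\le(b-n)/\sqrt n$. □

## 3. The Sphere versus the Simplex: Lower Bounds

Theorem 3 is a mean-field estimate. For Ising models, estimates of this kind and their computational optimality were studied in [11]. There the variables are binary from the start. Here we must produce binary variables from a convex objective, using only the factor $\prod_iy_i^{-1/2}$.

The function $y^{-1/2}$ is integrable at zero. But if a convex penalty ties four coordinates together, their common value has weight about $y^{-2}$, which is not integrable. Tying four more coordinates to the complementary value produces two preferred states. A linear term moves enough mass into these coordinates once $b$ exceeds $n$. This last effect is the condensation known from the spherical model of Berlin and Kac [2].

### 3.1. BINARY VARIABLES FROM A CONVEX OBJECTIVE

A *sparse system* consists of equations $\ell_1(u)=\dots=\ell_m(u)=0$ in variables $u_1,\dots,u_k$, subject to two restrictions:

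- each $\ell_i$ is a sum of between one and five distinct variables with signs $\pm1$, plus an integer of absolute value at most $5$;
- each variable occurs in at most five equations.

In particular $m\le5k$. At a point $u\in\mathbb R^k$, call the variable $v$ *bad* if $u_v$ is at distance more than $1/10$ from $\{0,1\}$. Call the equation $i$ *bad* if $|\ell_i(u)|\ge1/2$. The *defect* $\operatorname{def}(u)$ is the total number of bad variables and bad equations.

For $z=(z_{vj})\in\mathbb R^{8k}$, where $1\le v\le k$ and $1\le j\le8$, write $u_v=z_{v1}$ and define

$$Q(z)=\sum_{v=1}^k\Big[\sum_{j=2}^4(z_{vj}-u_v)^2+\sum_{j=5}^8(z_{vj}+u_v-1)^2\Big]+\sum_{i=1}^m\ell_i(u)^2.$$

Let $n\ge16k$, and let $b>n$ be a rational number for which (5) gives $t\ge1280k$. Put

$$s_*=\frac{b-n}{2b},\qquad\sigma=\frac{s_*}{4k},\qquad\delta=\frac{128k}t,\qquad N=\frac n2-4k-1,\qquad\kappa=\frac N{1-s_*}.$$

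Then $\delta\le1/10$, the number $\delta^2$ is rational, and $b-n\ge1280$. Moreover,

$$\frac1{\sigma^2\delta^2}=\frac b{256},\qquad\frac1{2(n+1)}\le s_*<\frac12,\qquad\sigma\ge n^{-2}.\tag{14}$$

Write the first $8k$ coordinates of $y\in\Delta$ as $\sigma z$, let $s$ be their sum, and call the other coordinates *idle*. Through $y=T(x)$, we regard $z$ and $u$ as functions of $x$. We take $\beta=1$ and

$$\varphi(y)=\delta^{-2}Q(z)-\kappa s+\tfrac12\|y\|^2.\tag{15}$$

Multiplying the linear terms by $e^\top y$ and the constant by $(e^\top y)^2$ brings (15) into the form (1), with a rational matrix $A$ computable in polynomial time.

PROPOSITION 5. *The matrix $A$ is strictly convex and satisfies $2\Gamma\le b$.*

*Proof.* Strict convexity is clear from (15). Since $e_j-e_i$ is tangent to $\Delta$, we may use (15) to evaluate

$$a_{jj}-a_{ij}=\partial_j\varphi(e_j)-\partial_i\varphi(e_j).$$

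Write $Q(z)=z^\top Bz+h^\top z+Q(0)$. Each coordinate occurs in at most twelve squares, with coefficient $\pm1$. So the entries of $B$ have absolute value at most $12$, and those of $h$ at most $2(4+25)=58$. Let $\Lambda=b/256$. By (14), the gradient of $\delta^{-2}Q$ with respect to the vector $y'$ of non-idle coordinates is $\Lambda(2By'+\sigma h)$.

Suppose first that $j$ is idle. We have $\kappa\le bn/(b+n)\le(b+n)/4$ and $\Lambda\sigma\le(b-n)/2048$. Hence

$$a_{jj}-a_{ij}\le\kappa+58\Lambda\sigma+1\le\frac{b+n}4+\frac{b-n}{32}+1\le\frac b2.$$

If $j$ is not idle, the term $-\kappa s$ contributes $0$ or $-\kappa\le0$. Since $\sigma\le1/8$,

$$a_{jj}-a_{ij}\le48\Lambda+116\Lambda\sigma+1\le\frac b4+1\le\frac b2.\qquad\square$$

PROPOSITION 6. *There are an absolute constant $C_0$ and a number $Z_1>0$ depending only on $n,k,b$, whose logarithm can be computed within $1$ in polynomial time, such that the following holds.*

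*(a) If $\bar u\in\{0,1\}^k$ solves the system, then*

$$\int_{\|u-\bar u\|_\infty\le\delta}\exp(-f)\,d\nu\ge Z_1\exp(-C_0k).$$

*(b) For every $r\ge0$,*

$$\int_{\operatorname{def}(u)\ge r}\exp(-f)\,d\nu\le Z_1\exp(C_0k)\,\delta^r.$$

*Proof.* Under $\nu$, the vector $T(x)$ has the Dirichlet law with all parameters $1/2$. So its first $8k$ coordinates have the density

$$K(1-s)^N\prod_{i\le8k}y_i^{-1/2}\quad\text{on }\{s<1\},\qquad K=\pi^{-4k}\prod_{j=1}^{4k}\Big(\frac n2-j\Big).$$

Put $\tau=(s-s_*)/(1-s_*)$. Let $\rho=[(1-\tau)\exp\tau]^N$ for $s<1$, and $\rho=0$ otherwise. Then $\rho\le1$ everywhere, and $\rho\ge\exp(-N\tau^2)$ for $|\tau|\le1/2$.

The last term of (15) lies in $[0,1/2]$. Hence for a Borel set $\Omega\subseteq\mathbb R_+^{8k}$, the integral of $\exp(-f)$ over $\{z\in\Omega\}$ lies between $\exp(-1/2)Z_0J(\Omega)$ and $Z_0J(\Omega)$, where

$$Z_0=K\sigma^{4k}(1-s_*)^N\exp(\kappa s_*),\qquad J(\Omega)=\int_\Omega\rho\,\exp(-Q(z)/\delta^2)\prod_{v,j}z_{vj}^{-1/2}\,dz.$$

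We take $Z_1=Z_0\delta^{6k}$.

(a) Let $I_0=[0,\delta]$ and $I_1=[1-\delta,1]$. Let $\Omega$ be the box given by $z_{vj}\in I_{\bar u_v}$ for $j\le4$ and $z_{vj}\in I_{1-\bar u_v}$ for $j\ge5$. Its volume is $\delta^{8k}$, and on it

$$\prod_{v,j}z_{vj}^{-1/2}\ge\delta^{-2k},\qquad Q(z)/\delta^2\le7k+25m\le132k,\qquad|\tau|\le\delta.$$

If $z$ is uniform on $\Omega$, then $s$ has mean $4k\sigma=s_*$ and variance $\frac23k\sigma^2\delta^2$. By (14), the mean of $N\tau^2$ is therefore at most $\frac43nk\cdot256/b\le342k$. Jensen's inequality gives $J(\Omega)\ge\delta^{6k}\exp(-474k)$, which proves (a).

(b) We first show that for all real $a$,

$$g(a):=\int_0^\infty w^{-1/2}\exp(-(w-a)^2/\delta^2)\,dw\le C\delta\,(|a|+\delta)^{-1/2}.\tag{16}$$

By scaling, it suffices to take $\delta=1$. Then $g(a)\le2+\sqrt\pi$ for every $a$. For $|a|\ge1$, splitting the integral at $|a|/2$ gives $g(a)\le\sqrt{2|a|}\exp(-a^2/4)+\sqrt{2\pi/|a|}$. This proves (16).

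Each bad equation contributes to the integrand a factor of at most $\exp(-1/(4\delta^2))\le\delta$. Let $\omega(w)=1$ if $w$ is within $1/10$ of $\{0,1\}$, and $\omega(w)=1/\delta$ otherwise. On $\Omega=\{\operatorname{def}(u)\ge r\}$ we then have

$$\exp\Big(-\sum_i\ell_i(u)^2/\delta^2\Big)\le\delta^r\prod_v\omega(u_v).$$

Use $\rho\le1$, extend the integral to the whole orthant, and integrate out the $z_{vj}$ with $j\ge2$. This gives $J(\Omega)\le\delta^rJ_1^k$, where by (16)

$$J_1=\int_0^\infty\omega(w)\,w^{-1/2}g(w)^3g(1-w)^4\,dw\le C\delta^7\int_0^\infty\frac{\omega(w)\,dw}{w^{1/2}(w+\delta)^{3/2}(|1-w|+\delta)^2}.$$

We split the last integral into three parts.

- The part over $[0,1/10]$ is $O(1/\delta)$, since $\int_0^\infty w^{-1/2}(w+\delta)^{-3/2}dw=2/\delta$.
- The part over $[9/10,11/10]$ is $O(1/\delta)$, since $\int_{\mathbb R}(|1-w|+\delta)^{-2}dw=2/\delta$.
- On the remaining set $\omega=1/\delta$ and $w^{-2}(1-w)^{-2}$ is integrable, so this part is also $O(1/\delta)$.

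Thus $J_1\le C\delta^6$, which proves (b). □

We record how $k$ will be chosen. Given $\theta>0$, fix an integer $M\ge1280$ with $\frac\theta{50}\ln(M/128)\ge2C_0+2$. If $k\le\min\{t,n\}/M$, the construction applies and $\delta\le128/M$. Consequently

$$\exp(2C_0k)\,\delta^{\theta k/25}\le\tfrac14\,\delta^{\theta k/50}.\tag{17}$$

If in addition $k\ge\min\{t,n\}/(2M)$, then

$$k\ln(1/\delta)\ge E/(2M).\tag{18}$$

For $t\le n$ this follows from $E\le t$ and $\ln(1/\delta)\ge1$. For $t>n$ it follows from $1/\delta\ge10t/n\ge1+t/n$.

### 3.2. HARDNESS BEYOND THE THRESHOLD

Consider formulas with $m$ clauses, each on three distinct variables, in which every variable occurs in at most five clauses. We use the following form of the PCP theorem [8, Section 2.1]. For some constant $\theta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least $\theta m$ clauses.

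The randomized *gap exponential time hypothesis* (Gap-ETH) [6, 18], in its bounded-occurrence form, says that for some $\theta>0$ no randomized algorithm makes this distinction in time $\exp(o(m))$.

THEOREM 7. *Let $b=b(n)\ge n$ be rational and computable in time polynomial in $n$, and define $t=t(n)$ and $E=E(n)$ by (5). Consider the rational, strictly convex instances with $\beta=1$ and $2\Gamma\le b(n)$.*

*(a) Suppose that $t\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then it is NP-hard to compute $\ln Z$ within $cE$, where $c>0$ is an absolute constant.*

*(b) Under the same assumption, these instances have no polynomial-time sampler unless NP = RP.*

*(c) Suppose that $t/\ln n\to\infty$ and that randomized Gap-ETH holds. Then these instances have no polynomial-time sampler. If also $t(n+1)\le2t(n)$ for all large $n$, they have no sampler with running time $n^{O(1)}\exp(o(\min\{t,n\}))$.*

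*Proof.* Given a formula, represent each literal by $u_v$ or $1-u_v$. For each clause introduce two new variables $u',u''$ and the equation

$$(\text{sum of the three literals})-u'-u''-1=0.$$

The result is a sparse system with $2m\le k\le5m$ variables. It has a binary solution if the formula is satisfiable.

Take any $u\in\mathbb R^k$. Round every variable that is not bad to the nearer of $0$ and $1$, and give the bad ones arbitrary binary values. If this assignment violates a clause, the left-hand side of the corresponding equation is at most $-1$ at the rounded point. So that equation either contains a bad variable or is itself bad at $u$. Therefore

$$\text{the rounded assignment violates at most }5\operatorname{def}(u)\text{ clauses.}\tag{19}$$

Note also that $\theta m/5\ge\theta k/25$.

(a) Let the system have $k_0$ variables. Choose a large $n$, polynomial in $k_0$, with $\min\{t,n\}\ge Mk_0$. Replace the formula by $\lfloor\min\{t,n\}/(Mk_0)\rfloor$ disjoint copies of itself. This preserves both cases of the gap problem, and (17) and (18) hold for the resulting $k$. Form the instance (15), which is admissible by Proposition 5.

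If the formula is satisfiable, Proposition 6(a) gives

$$\ln Z\ge\ln Z_1-C_0k.$$

In the other case, (19) shows that $\operatorname{def}(u)\ge\theta k/25$ for every $u$. Proposition 6(b), together with (17) and (18), then gives

$$\ln Z\le\ln Z_1-C_0k-\frac{\theta E}{100M}.$$

Since $E\to\infty$, an estimate of $\ln Z$ within $\theta E/(300M)$ separates the two cases.

(b) Use the same instance. From the output $\tilde x$ of a sampler, compute $\tilde u_v=\tilde x_{v1}^2/\sigma$ and round it to the nearer of $0$ and $1$. Accept if the resulting assignment violates fewer than $\theta m$ clauses. In the second case of the gap problem we never accept.

If the formula is satisfiable, Proposition 6 and (17) give

$$G\{\operatorname{def}(u)\ge\theta m/5\}\le\exp(2C_0k)\,\delta^{\theta k/25}\le1/4.$$

So with probability at least $1/4$, the output lies within $n^{-3}$ of a point $x$ with $\operatorname{def}(u)<\theta m/5$. By (14), we then have $|\tilde u_v-u_v|\le3/n<2/5$. Hence $\tilde u$ and $u$ are rounded alike in every variable that is not bad, and we accept by (19). A polynomial-time sampler would therefore give NP = RP.

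(c) Take $\theta$ from Gap-ETH and choose $M$ accordingly. We make no copies, and let $n$ be the least integer with $\min\{t(n),n\}\ge Mk$. Since $\min\{t(n-1),n-1\}<Mk$ and $t/\ln n\to\infty$, we have $\ln n=o(k)$. The argument for (b) used (17) but not (18), so it applies here. With a polynomial-time sampler, it decides the gap problem in time $n^{O(1)}=\exp(o(m))$.

Under the additional assumption, $\min\{t(n),n\}\le2Mk\le10Mm$. The larger running time is then also $\exp(o(m))$. □

For $b=n+n^{1/2+\varepsilon}$ with $0<\varepsilon\le1/2$ we have $t\ge n^\varepsilon/\sqrt2$, so (a) and (b) apply from this value on. In that range $\ln n=o(E)$, and the error of the barrier estimate in Theorem 3 is optimal up to a constant factor unless P = NP.

Under the assumptions of (c), the exponent $O(E)$ in Corollary 4(b) has the optimal order as long as $t=O(n)$, that is, $b=O(n^2)$. For larger $b$, our bounds on the error still match, but we do not determine the optimal sampling time.

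The next consequence concerns the quality of a random starting point. On the simplex, the corresponding quantity is the volume of a convex body, which can be approximated to any relative accuracy in randomized polynomial time [7].

COROLLARY 8. *There is $c>0$ such that, unless P = NP, no polynomial-time algorithm approximates $\nu\{f\le\lambda\}$ within a factor $n^{cn}$ for all rational $\lambda$ and all rational, strictly convex $A$.*

*Proof.* Apply Theorem 7(a) with $b=n^3$, so that $E\ge\frac12n\ln n$. By convexity and (6), any two values of $f$ differ by at most $\Gamma\le n^3$. Put $\lambda_j=f(e_1)+j$ for integers $|j|\le n^3$. Then

$$\sum_j\exp(-\lambda_j)\,\nu\{f\le\lambda_j\}=\int\sum_{j:\,\lambda_j\ge f(x)}\exp(-\lambda_j)\,d\nu(x)$$

lies between $Z/3$ and $2Z$. An approximation of each term within the factor $n^{cn}$ thus gives $\ln Z$ within $cn\ln n+2$. For small $c$, this is NP-hard. □

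### 3.3. A COUNTEREXAMPLE TO FAST MIXING

The Langevin diffusion on the sphere with stationary law $G$ has the spectral gap

$$\inf_\psi\frac{\int\|\nabla\psi\|^2\,dG}{\operatorname{Var}_G\psi},$$

where $\psi$ ranges over nonconstant Lipschitz functions. The Riemannian Hessian of $f$ is the restriction of $H(x)$ to $x^\perp$, and the sphere has Ricci curvature $n-2$. So Lemma 1 and the Bakry–Émery criterion [1] bound the gap from below by $n-2-2\beta\Gamma$. We now show that it can be very small shortly after this bound becomes void. The test function depends only on $T(x)$, so adding random sign changes to the diffusion does not help.

EXAMPLE 1. *For every $n$ and rational $b>n$ with $\min\{t,n\}\ge C$, there is a strictly convex instance with $\beta=1$ and $2\Gamma\le b$ whose spectral gap is at most $Cn\exp(-cE)$.*

By [3], there is $\gamma\in(0,1]$ such that for all large even $k$ some 3-regular graph on $k$ vertices has the following property: at least $\gamma|S|$ edges leave each set $S$ of at most $k/2$ vertices. Choose $M$ for $\theta=25\gamma/12$, and choose an even $k$ between $\min\{t,n\}/(2M)$ and $\min\{t,n\}/M$. Apply (15) to the system with one equation $u_v-u_{v'}=0$ for each edge. Both constant binary vectors solve it.

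Let $\chi$ be the continuous function that is $0$ up to $1/10$, is $1$ from $9/10$ on, and is affine in between. Put

$$w=\frac1k\sum_v\chi(u_v),\qquad\psi=\min\{1,\max\{0,3w-1\}\}.$$

The gradient of $\psi$ vanishes unless $1/3\le w\le2/3$. We claim that this condition implies $\operatorname{def}(u)\ge\gamma k/12$. This is clear if at least $k/12$ variables are bad. Otherwise $S=\{v:u_v\ge1/2\}$ has between $k/4$ and $3k/4$ elements, so at least $\gamma k/4$ edges leave it. Each of these edges is a bad equation or has a bad endpoint. Since the graph is 3-regular, the claim follows.

Now $\chi'(u_v)=0$ whenever $x_{v1}^2>\sigma$. By (14), it follows that almost everywhere

$$\|\nabla\psi\|^2\le\frac{57}{k\sigma}=\frac{228}{s_*}\le Cn.$$

On the two sets in Proposition 6(a) that belong to the constant solutions, $\psi$ equals $0$ and $1$, respectively. The mean of $\psi$ is at distance at least $1/2$ from one of these values. Hence $Z\operatorname{Var}_G\psi\ge\frac14Z_1\exp(-C_0k)$. Proposition 6(b), with (17) and (18), now gives

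$$\frac{\int\|\nabla\psi\|^2\,dG}{\operatorname{Var}_G\psi}\le Cn\exp(2C_0k)\,\delta^{\gamma k/12}\le Cn\exp(-cE).$$

Yet by [4, Theorem 7], every KKT point of this quartic problem that satisfies the second-order condition (4) is a global minimizer.

## References

1. Bakry, D. and Émery, M. (1985), Diffusions hypercontractives. In: *Séminaire de Probabilités XIX*, Lecture Notes in Mathematics 1123, Springer, pp. 177–206.
2. Berlin, T.H. and Kac, M. (1952), The spherical model of a ferromagnet. *Physical Review*, 86, 821–835.
3. Bollobás, B. (1988), The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 241–244.
4. Bomze, I.M. and Palagi, L. (2005), Quartic formulation of standard quadratic optimization problems. *Journal of Global Optimization*, 32, 181–205.
5. Ding, L. and Wright, S.J. (2023), On squared-variable formulations. arXiv:2310.01784.
6. Dinur, I. (2016), Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *Electronic Colloquium on Computational Complexity*, TR16-128.
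7. Dyer, M., Frieze, A. and Kannan, R. (1991), A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1–17.
8. Feige, U. (1998), A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 634–652.
9. Ge, R., Lee, H., Lu, J. and Risteski, A. (2021), Efficient sampling from the Bingham distribution. In: *Proceedings of the 32nd International Conference on Algorithmic Learning Theory*.
10. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.
11. Jain, V., Koehler, F. and Risteski, A. (2019), Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In: *Proceedings of the 51st ACM Symposium on Theory of Computing*.
12. Kent, J.T., Ganeiber, A.M. and Mardia, K.V. (2018), A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27, 291–301.
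13. Lasserre, J.B. (2026), Benign cubic and quartic forms on the sphere. arXiv:2610.31403.
14. Levin, E., Kileel, J. and Boumal, N. (2022), The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
15. Li, M.B. and Erdogdu, M.A. (2023), Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 29, 3093–3113.
16. Li, Q., McKenzie, D. and Yin, W. (2021), From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273.
17. Lovász, L. and Vempala, S. (2006), Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In: *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, pp. 57–68.
18. Manurangsi, P. and Raghavendra, P. (2017), A birthday repetition theorem and complexity of approximating dense CSPs. In: *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*.
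19. Sontag, D. and Roy, D.M. (2011), Complexity of inference in latent Dirichlet allocation. In: *Advances in Neural Information Processing Systems 24*.
20. Talwar, K. (2019), Computational separations between sampling and optimization. In: *Advances in Neural Information Processing Systems 32*.
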